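# On the number of past outputs needed for noise-tolerant data-driven output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an LTI system with $m$ inputs, $p$ outputs, order $n$ and lag $\ell$, a non-minimal state with full-row-rank data can be built from all past inputs and only $n$ scalar output samples. We show that, whenever $p\ell>n$, this selection can cause an unbounded loss of robustness. We measure robustness by the closed-loop gain to the plant input from noise on the recorded inputs, the recorded outputs and the control signal. For $p\ge2$, we prove that exactly $\min\{p\ell,m\ell+n\}$ output samples are needed in the worst case to keep this gain bounded in terms of that of a controller using the full window of length $\ell$. The lower bound covers all LTI controllers based on finitely many past samples, with any window length. The upper bound is attained by selecting among inputs and outputs together, which preserves the state dimension and the rank condition. For single-input systems, the same threshold appears in the gain margin and in the tolerable noise in the data.

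## I. Introduction

A persistently exciting trajectory of a controllable LTI system determines all of its trajectories of a given length [2]. This fact has led to many methods that compute state-feedback controllers directly from data, see, e.g., [3], [4]. When only outputs are measured, these methods are applied to a non-minimal state made of past inputs and outputs. The data matrix of the full window of length $\ell$ is rank deficient unless $p\ell=n$, and this equality is therefore often assumed [5].

Alsalti, Lopez and Müller [1] removed this assumption. Their state keeps all $m\ell$ past inputs and $n$ of the $p\ell$ past output samples. The discarded samples are linear combinations of the retained ones, so nothing is lost in the absence of noise. They also allow longer windows [1, Remark 3] and propose the same state for robust design with noisy inputs and outputs [1, Sec. V]. This state has since been used for optimal control in [6] and for stochastic control with probabilistic guarantees in [7].

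Other works treat $p\ell>n$ differently. In [8], an artificial system is connected in parallel with the plant. In [9], the realization is projected onto its reachable subspace. In [10], the model is left unreduced, and a minimum-norm choice is shown to make its additional modes stable. To our knowledge, no existing result limits what *all* gains acting on the selected state of [1] can achieve under noise, or determines how many output samples may safely be discarded.

The contributions of this note are as follows. Let $p\ge2$ and
$$
s^\star=\min\{p\ell,\;m\ell+n\}. \tag{1}
$$

(i) For every admissible $(m,p,n,\ell)$, we construct minimal systems $\Sigma_g$, $g\ge1$, on which one controller with window $\ell$ has a noise gain independent of $g$. Every stabilizing controller that reads fewer than $s^\star$ output samples has noise gain at least $c\,g^{1/(m+1)}$, whatever its window. Here, controllers are LTI, and the noise also affects the recorded inputs and the control signal. Since $s^\star>n$ exactly when $p\ell>n$, this covers every case that [1] adds to the earlier theory.

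(ii) We show that $s^\star$ samples always suffice. They are contained in a full-row-rank state of dimension $m\ell+n$, which can be computed from data with sufficiently small noise.

(iii) For $m=1$, the gain margin on $\Sigma_g$ and the tolerable noise in the data are $O(1/g)$ with fewer than $s^\star$ samples. With $s^\star$ samples, both stay bounded away from zero.

It is classical that a particular observer-based design can have poor margins [11], and that the margins depend on how the observer uses the input [12]. Our bounds concern a whole class of controllers. The proofs use an inequality for the Mahler measure of sparse polynomials [14], [15], the conformal mapping approach to gain margins [13], and maximum-volume submatrices [16].

Section II fixes the notation. Section III contains the lower bounds and Section IV the matching construction. Section V treats design from noisy data. Section VI gives an example, and Section VII concludes.

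## II. Notation & Preliminaries

We write $u_{[i,j]}$ for the stacked vector of $u_i,\dots,u_j$. A sequence is persistently exciting (PE) of order $L$ if its Hankel matrix $\mathscr H_L(u)$ of depth $L$ has full row rank. The spectral norm is $\|\cdot\|$, and $\sigma_j$ is the $j$-th largest singular value.

The symbol $\lambda$ denotes both the unit delay and a complex variable. The *terms* of a polynomial matrix $M$ are the nonzero coefficients of its entries, and $|M|_1$ is the sum of their absolute values. Let $\langle\cdot\rangle$ be the mean over the unit circle, and put
$$
\|R\|_{\mathcal H_2}=\langle\|R\|_F^2\rangle^{1/2},\qquad \mathsf M(f)=\exp\langle\log|f|\rangle .
$$
The Mahler measure $\mathsf M$ is multiplicative and monotone in $|f|$, and $\mathsf M(\|R\|)\le\|R\|_{\mathcal H_2}$.

We consider minimal systems
$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \tag{2}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The lag $\ell$ is the observability index, so $\ell\le n\le p\ell$. We call $(m,p,n,\ell)$ the *complexity*. The transfer matrix is
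$$
G=D+\lambda C(I-\lambda A)^{-1}B=P/a,\qquad a=\det(I-\lambda A),
$$
where $a$ and $P$ are polynomial of degree at most $n$.

**Lemma 1** ([2]). *If $(A,B)$ is controllable and $u^d$ is PE of order $L+n$, then the vectors $(x^d_t,u^d_{[t,t+L-1]})$ in the data span $\mathbb R^{n+mL}$.*

Let $\xi_t$ stack $u_{[t-\ell,t-1]}$ and $y_{[t-\ell,t-1]}$. Let $\Xi_0$ and $U_0$ have the columns $\xi^d_t$ and $u^d_t$, $0\le t<N$. If $u^d_{[-\ell,N-1]}$ is PE of order $\ell+n+1$, then $\Xi_0$ spans all windows $\xi_t$ of (2), and
$$
\operatorname{rank}\Xi_0=m\ell+n,\qquad \operatorname{rank}\begin{bmatrix}U_0\\ \Xi_0\end{bmatrix}=m(\ell+1)+n, \tag{3}
$$
cf. [1, Lemma 1]. The state of [1] consists of $u_{[t-\ell,t-1]}$ and $\overline\Theta y_{[t-\ell,t-1]}$, where $\overline\Theta$ is formed by $n$ rows of a permutation matrix.

Throughout, a *controller* has the form
$$
u=K_u(\lambda)(u+e)+K_y(\lambda)(y+v)+d, \tag{4}
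$$
where $K_u,K_y$ are real polynomial matrices that vanish at $\lambda=0$. The signals $e$ and $v$ are noise on the recorded inputs and outputs, and $d$ is noise on the control signal. The *window* is the degree of $[K_u\ K_y]$. The controller *reads $s$ output samples* if $s$ of the scalars $y^i_{t-j}$ enter $u_t$ with a nonzero coefficient vector. Every static gain on the state of [1] reads at most $n$ output samples.

Define
$$
W=(I-K_u-K_yG)^{-1},\qquad \chi=a\det(I-K_u-K_yG).
$$
The controller adds only shift registers, so the closed-loop matrix satisfies $\det(I-\lambda A_{\rm cl})=\chi$. Hence (4) is stabilizing if and only if $\chi$ has no zero in $|\lambda|\le1$. In that case, its *noise gain* is
$$
\gamma=\big\|W\,[\,I\ \ K_u\ \ K_y\,]\big\|_{\mathcal H_2}. \tag{5}
$$
This is the stationary root-mean-square value of $u$ when $(d,e,v)$ is unit white noise. Since $W(0)=I$, we have $\gamma\ge1$.

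The next inequality does not involve the degree. It is the reason why our bounds do not depend on the window.

**Lemma 2** ([15, Th. 1.1], refining [14]). *If a nonzero scalar polynomial $f$ has the terms $f_0,\dots,f_J$, in order of increasing exponent, then $|f_j|\le\binom Jj\mathsf M(f)$ for all $j$. In particular, $|f|_1\le2^J\mathsf M(f)$.*

We also need the following consequence of closed-loop stability.

**Lemma 3.** *Let (4) stabilize (2) with noise gain $\gamma$. Every entry of $K_u$ and $K_y$ has Mahler measure at most $\gamma^m$. Every entry of $K_yP$ has Mahler measure at most $2\gamma^m$.*

*Proof.* Since $\chi(0)=a(0)=1$, Jensen's formula gives $\mathsf M(\chi)=1$ and $\mathsf M(a)\ge1$. Almost everywhere on the circle,
$$
\|aW^{-1}\|\le\frac{|a|\,\|W\|^{m-1}}{|\det W|}=|\chi|\,\|W\|^{m-1}.
$$
Thus $\mathsf M(\|aW^{-1}\|)\le\gamma^{m-1}$. The first claim follows from $a[K_u\ K_y]=(aW^{-1})\,W[K_u\ K_y]$.

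For the second claim, write $K_yP=(aW^{-1})T$, where
$$
T=WK_yG=(W-I)-WK_u. \tag{6}
$$
As $W-I$ is $W$ without its constant term, $\|T\|_{\mathcal H_2}\le2\gamma$. ∎

## III. Limitations of selecting output samples

Fix $m\ge1$, $p\ge2$ and $\ell\le n\le p\ell$. We construct a system in which an unstable mode is masked by a large input-driven signal. The mask can be subtracted using the recorded inputs, but this amplifies their noise. It can also be cancelled using outputs alone, but this takes $s^\star$ samples.

Let
$$
k=\min\{m,p-1\},\qquad \nu=\min\{n,(p-k)\ell\}.
$$
Checking the cases $k=m$ and $k=p-1$ gives
$$
\ell\le\nu\le n,\qquad n-\nu\le k\ell,\qquad k\ell+\nu=s^\star .
$$
With empty products equal to one, define
$$
r=\prod_{i=1}^{\ell-1}(\lambda-i),\qquad h=8\prod_{i=\ell}^{\nu-1}(\lambda-i),\qquad b=1+rh .
$$
At $\lambda=\frac12,\frac32,\dots,\nu-\frac12$, the polynomial $rh$ alternates in sign and has modulus at least $2$. Hence $b$ has $\nu-1$ distinct positive zeros. The polynomial $r$ has $\ell-1$ distinct positive zeros, and $r$ and $b$ are coprime.

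Choose distinct $\mu_1,\dots,\mu_{n-\nu}\in(-1,0)$ and a number $\beta>0$. Let
$$
w_t=2w_{t-1}+u^1_t,\qquad \phi^i_{t+1}=\mu_i\phi^i_t+\beta u^1_t ,
$$
where $u^j$ is the $j$-th input. The state is
$$
x_t=(w_{t-1},\dots,w_{t-\nu},\phi^1_t,\dots,\phi^{n-\nu}_t).
$$
The modes $\phi^i$ only serve to bring the order up to $n$. Split them into $k$ possibly empty groups of size at most $\ell$, and let $\psi^j$ be the sum over group $j$. For $g\ge1$, set
$$
\begin{aligned}
\eta^0&=w+g\,r\,u^1=\big(1+g\,(1-2\lambda)\,r\big)w,\\
\eta^1&=h\,\eta^0+g\,(u^1+\dots+u^k)+\psi^1,\\
\eta^j&=-g\,u^j+\psi^j,\qquad 2\le j\le k .
\end{aligned} \tag{7}
$$
The $p$ outputs are $\eta^1,\dots,\eta^k$ and the delayed copies
$$
\lambda^{\tau_i}\eta^0,\qquad \tau_i=\min\{i\ell,\nu-\ell\},\qquad 0\le i<p-k .
$$
Each output is a linear function of $(x_t,u_t)$. We call this system $\Sigma_g$. Its matrices $A,B$ do not depend on $g$, and $a=(1-2\lambda)\prod_i(1-\mu_i\lambda)$.

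The intervals $[\tau_i,\tau_i+\ell-1]$ cover the integers $0,\dots,\nu-1$. Hence $b\eta^0$ can be formed from $\ell$ consecutive outputs, and there is a polynomial row $\rho$ of degree less than $\ell$, independent of $g$, such that
$$
\rho\,y=b\,\eta^0-r\sum_{j=1}^k\eta^j=w-r\sum_i\phi^i. \tag{8}
$$
We choose $\rho$ with at most $\nu+k\ell=s^\star$ terms. Let $K^\circ$ be the controller with $K_u=0$ for which the first row of $K_y$ is $-2\lambda\rho$ and all other rows vanish. It has window $\ell$ and reads at most $s^\star$ output samples.

**Lemma 4.** *Every $\Sigma_g$ is minimal and has lag $\ell$. If $\beta$ is small enough, then $K^\circ$ stabilizes every $\Sigma_g$, and the closed-loop transfer matrix from $(d,e,v)$ to $(x,u)$ does not depend on $g$.*

*Proof.* The transfer function from $u^1$ to the most delayed copy of $\eta^0$ is
$$
\frac{\lambda^{\nu-\ell}\big(1+g(1-2\lambda)r\big)}{1-2\lambda}.
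$$
It is in lowest terms, and its numerator has degree $\nu$. The $w$-block of the state is therefore a minimal realization of it. The $\phi$-block is controllable and shares no eigenvalue with the $w$-block, so $(A,B)$ is controllable.

Now let $u=0$. By observability from the most delayed copy, the initial $w$-block is in bijection with $\eta^0_{[\ell-\nu,\ell-1]}$. All these values occur in $y_{[0,\ell-1]}$. Given them, (7) yields $\psi^j_{[0,\ell-1]}$, which determines group $j$ through a Vandermonde system. Thus $\Sigma_g$ is observable with lag at most $\ell$. The initial state with $\phi=0$ for which only $\eta^0_{\ell-1}$ is nonzero produces zero outputs at times $0,\dots,\ell-2$. So the lag equals $\ell$.

By (8), $\rho G$ does not depend on $g$. Neither do $W$, $\chi$ and the stated transfer matrix. At $\beta=0$ we have $\chi=\prod_i(1-\mu_i\lambda)$, which has no zero in the closed unit disc. This remains true for small $\beta>0$. ∎

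We fix such a $\beta$ from now on. The next lemma shows that any combination of fewer than $s^\star$ output samples nearly cancels the unstable pole, which lies at $\lambda=\frac12$.

**Lemma 5.** *There is $c_0>0$ with the following property. For every $g\ge1$ and every real polynomial row $\pi$ of any degree with fewer than $s^\star$ terms, the numerator $P$ of $\Sigma_g$ satisfies*
$$
\big|(\pi P)(\tfrac12)\big|_1\le\frac{c_0}{g}\,|\pi P|_1. \tag{9}
$$

*Proof.* We have $y=\Pi\eta$, where each row of $\Pi$ contains a single monomial. Moreover, $P=\Pi(g\,a\Phi+X)$, where $X$ is polynomial and independent of $g$, and $\Phi$ is given by
$$
\Phi u=\big(ru^1,\ \ bu^1+u^2+\dots+u^k,\ \ -u^2,\ \dots,\ -u^k\big)^\top .
$$
The row $\omega=\pi\Pi=(\omega_0,\dots,\omega_k)$ has at most as many terms as $\pi$.

We first show that every nonzero row $\omega$ with $\omega\Phi=0$ has at least $s^\star$ terms. The equation gives $\omega_1=\dots=\omega_k$ and $\omega_0r+\omega_1b=0$. By coprimeness, $\omega_0=-\vartheta b$ and $\omega_1=\vartheta r$ for a nonzero polynomial $\vartheta$. By Descartes' rule of signs, $\omega_0$ has at least $\nu$ terms and each other entry has at least $\ell$. The total is at least $\nu+k\ell=s^\star$.

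The rows $\omega$ with degree at most $ns^\star$, fewer than $s^\star$ terms and $|\omega|_1=1$ form a compact set. On this set, $|a\,\omega\Phi|_1$ has a minimum $\alpha>0$. We claim that
$$
|a\,\omega\Phi|_1\ge\alpha|\omega|_1 \tag{10}
$$
for all $\omega$ with fewer than $s^\star$ terms, regardless of the degree.

To see this, list the exponents occurring in $\omega$ in increasing order, and cut the list wherever two neighbors differ by more than $n$. Each resulting piece of $\omega$ is a power of $\lambda$ times a row of degree at most $ns^\star$, so it satisfies (10). Since $a\Phi$ has degree at most $n$, the products of different pieces with $a\Phi$ have no exponent in common. Summing over the pieces proves (10).

Finally, $a(\frac12)=0$, and therefore
$$
|\pi P|_1\ge(\alpha g-|X|_1)\,|\omega|_1,\qquad \big|(\pi P)(\tfrac12)\big|_1\le|X|_1|\omega|_1 .
$$
With $c_0=2|X|_1/\alpha$, this gives (9) for $g\ge c_0$. For $g<c_0$, (9) is trivial. ∎

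In coding terminology, the first step of this proof bounds the free distance of the real convolutional code with parity-check matrix $\Phi$, cf. [17]. We can now state the main lower bound.

**Theorem 1.** *Let $m\ge1$, $p\ge2$ and $\ell\le n\le p\ell$. There are $\gamma_0,c_1>0$ such that, for every $g\ge1$:*

*(i) $K^\circ$ stabilizes $\Sigma_g$ with noise gain $\gamma_0$;*

*(ii) every controller (4), with any window, that stabilizes $\Sigma_g$ and reads fewer than $s^\star$ output samples has noise gain*
$$
\gamma\ge c_1\,g^{1/(m+1)}.
$$

*Proof.* Part (i) follows from Lemma 4.

For (ii), each row of $K_y$ has fewer than $s^\star$ terms. Hence each entry of $K_yP$ has at most $\bar s=(n+1)s^\star$ terms. Lemmas 2 and 3 give $|K_yP|_1\le m^22^{\bar s}\gamma^m$. Applying Lemma 5 to each row, we obtain
$$
\big\|(K_yP)(\tfrac12)\big\|\le c_0\,m^22^{\bar s}\,\gamma^m/g. \tag{11}
$$

We now bound the same quantity from below. The closed-loop transfer matrix from $d$ to $x$ is $R=\lambda(I-\lambda A)^{-1}BW$. By stability, it is analytic on the closed unit disc. The matrix $A$ has no eigenvalue on the unit circle, so $c_A=\max_{|\lambda|=1}\|(I-\lambda A)^{-1}B\|$ is finite. By the Cauchy–Schwarz inequality,
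$$
\|R(\tfrac12)\|\le2\|R\|_{\mathcal H_2}\le2c_A\gamma .
$$
The definition of $W$ gives
$$
R\,\big(a(I-K_u)-K_yP\big)=\lambda\operatorname{adj}(I-\lambda A)B=:Q .
$$
The matrix $Q$ is independent of $g$. Its $(1,1)$ entry is $\lambda\prod_i(1-\mu_i\lambda)$, so $Q(\frac12)\neq0$. Evaluating at $\lambda=\frac12$, where $a$ vanishes, yields
$$
\|Q(\tfrac12)\|\le2c_A\gamma\,\big\|(K_yP)(\tfrac12)\big\| .
$$
Together with (11), this bounds $\gamma^{m+1}/g$ from below by a positive constant. ∎

**Remark 1.** The conclusion does not rely on the exact structure of (7). For each $g$, it holds on a neighborhood of $\Sigma_g$, with constants independent of $g$. Let $P'$ be the perturbed numerator and $\lambda_0$ the perturbed unstable pole. The monomials $\lambda^j$ are uniformly Lipschitz on $|\lambda|\le\frac34$. Hence, in a small enough neighborhood, all $K_y$ satisfy
$$
|K_y(P'-P)|_1\le|K_y|_1,\qquad \big\|(K_yP')(\lambda_0)-(K_yP)(\tfrac12)\big\|\le|K_y|_1/g .
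$$
For the controllers in (ii), Lemmas 2 and 3 bound $|K_y|_1$ by a constant times $\gamma^m$. So (11) holds for $(K_yP')(\lambda_0)$ with a larger constant. The remaining steps persist by continuity, and $K^\circ$ has noise gain at most $2\gamma_0$.

For single-input systems, the obstruction is present even when the controller stores its own commands exactly and there is no noise. Define the *gain margin* of a stabilizing controller as the supremum of all $\delta$ such that it stabilizes $(A,\kappa B,C,\kappa D)$ for all real $\kappa$ with $|\kappa-1|\le\delta$.

**Theorem 2.** *Let $m=1$, $p\ge2$ and $\ell\le n\le p\ell$. The gain margin of $K^\circ$ on $\Sigma_g$ is positive and independent of $g$. There is $c_2>0$ such that, for all $g\ge1$, every controller (4) that stabilizes $\Sigma_g$ and reads fewer than $s^\star$ output samples has gain margin at most $c_2/g$.*

*Proof.* Let $f=K_yP$ and $T=f/\chi$. For the gain $\kappa$, the closed-loop polynomial is
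$$
\chi_\kappa=a(1-K_u)-\kappa f=\chi\,\big(1-(\kappa-1)T\big).
$$
For $K^\circ$, it is independent of $g$ and continuous in $\kappa$. This proves the first claim.

Now let a controller with fewer than $s^\star$ samples be stabilizing for all $|\kappa-1|\le\delta$, where $\delta>0$. On the closed unit disc, $\delta T$ then takes no real value of modulus at least one. Since $a(\frac12)=0$, we have $T(\frac12)=-1$, and hence $\delta<1$. Following [13], we map the slit plane to the disc by setting
$$
\Psi=\frac{\delta T}{1+\sqrt{1-\delta^2T^2}} .
$$
The principal square root is analytic and has positive real part on the closed disc. Thus $|\Psi|<1$ there, and $|\Psi(\frac12)|\ge\delta/2$. Also, $\Psi=f\Omega$, where $\Omega$ is analytic and has no zero on the closed disc.

On the unit circle,
$$
\log\big(|f|_1|\Omega|\big)\le\log\big(|f|_1/|f|\big).
$$
The left side is harmonic in the disc. The right side is nonnegative, and its mean is at most $\bar s\log2$ by Lemma 2. The Poisson kernel of the point $\frac12$ is at most $3$, so $|f|_1|\Omega(\frac12)|\le8^{\bar s}$. By Lemma 5,
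$$
\frac\delta2\le|f(\tfrac12)|\,|\Omega(\tfrac12)|\le8^{\bar s}\,\frac{|f(\frac12)|}{|f|_1}\le\frac{8^{\bar s}c_0}{g}.\qquad∎
$$

## IV. An alternative selection of rows

By (3), a full-row-rank selection from $\xi_t$ has at most $q=m\ell+n$ entries. If all inputs are kept, only $n$ places remain for outputs. We now let inputs and outputs compete for all $q$ places.

Suppose that $\widetilde\Xi=\Xi_0+E$ is measured. As in [1, Sec. V], let $\widehat\Xi$ be its singular value decomposition truncated to the noise-free rank, here $q$. Let $\widehat U$ contain the $q$ leading left singular vectors. Among all matrices $S$ formed by $q$ rows of the identity, choose one that maximizes $|\det S\widehat U|$, and define
$$
z_t=S\xi_t,\qquad Z_0=S\Xi_0,\qquad \theta=\sqrt{1+q(p\ell-n)} .
$$
It is enough that no exchange of a single row increases $|\det S\widehat U|$ and that this determinant is nonzero.

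**Theorem 3.** *Consider any minimal system (2). Let $u^d$ be PE of order $\ell+n+1$, and let $\|E\|\le\sigma_q(\Xi_0)/(8\theta)$. Then:*

*(i) There is a matrix $\Lambda$ with $\|\Lambda\|\le2\theta$ such that $\xi_t=\Lambda z_t$ along every trajectory. The vector $z_t$ is a non-minimal state with at most $s^\star$ output samples, and $\begin{bmatrix}U_0^\top&Z_0^\top\end{bmatrix}^\top$ has full row rank.*

*(ii) If $u_t=K\xi_t$ is stabilizing with noise gain $\gamma$, then $u_t=K\Lambda z_t$ has the same closed-loop poles, and its noise gain satisfies*
$$
\gamma'\le\gamma\sqrt{1+4\ell\theta^2\|K\|^2}\le c_3\,\gamma^{m+1}, \tag{12}
$$
*where $c_3$ depends only on the complexity.*

*Proof.* (i) Let $\widehat\Lambda=\widehat U(S\widehat U)^{-1}$. Its selected rows form the identity. By Cramer's rule and the choice of $S$, the entries of the other $p\ell-n$ rows have modulus at most one, cf. [16]. Hence $\|\widehat\Lambda\|\le\theta$. Also, $\widehat\Xi=\widehat\Lambda S\widehat\Xi$.

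Put $\sigma=\sigma_q(\Xi_0)$. We have $\sigma_q(\widehat\Xi)\ge7\sigma/8$ and $\|\widehat\Xi-\Xi_0\|\le2\|E\|\le\sigma/(4\theta)$. Therefore
$$
\sigma_q(Z_0)\ge\sigma_q(S\widehat\Xi)-\frac{\sigma}{4\theta}\ge\frac{7\sigma}{8\theta}-\frac{\sigma}{4\theta}=\frac{5\sigma}{8\theta}.
$$
So $Z_0$ has rank $q$, and $\Xi_0=\Lambda Z_0$ for a unique $\Lambda$. From
$$
(\Lambda-\widehat\Lambda)Z_0=(I-\widehat\Lambda S)(\Xi_0-\widehat\Xi)
$$
we get $\|\Lambda-\widehat\Lambda\|\le\frac25(1+\theta)\le\theta$. Thus $\|\Lambda\|\le2\theta$.

Since $\Xi_0$ spans all windows, $\xi_t=\Lambda z_t$ along every trajectory. As $\xi_t$ is a state, so is $z_t$. The matrices $Z_0$ and $\Xi_0$ have the same row space, so the rank claim follows from (3). Finally, $z_t$ has $q$ entries and there are only $p\ell$ output samples to choose from. It therefore contains at most $s^\star$ of them.

(ii) The gains $K$ and $K\Lambda S$ agree on all windows of (2). They thus define the same transfer matrix $K_u+K_yG$, and hence the same $W$ and $\chi$. On the unit circle, the new controller satisfies
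$$
\|[K_u'\ K_y']\|\le\sqrt\ell\,\|K\Lambda S\|\le2\theta\sqrt\ell\,\|K\| .
$$
Since $\|W\|_{\mathcal H_2}\le\gamma$, the first inequality in (12) follows from (5). Lemmas 2 and 3 give $\|K\|\le m(m+p)2^{\ell-1}\gamma^m$, which proves the second. ∎

To combine the two bounds, call a number $s$ *sufficient* for a given complexity if there is a nondecreasing real function $F$ with the following property. Whenever a minimal system of that complexity has a stabilizing controller $u_t=K\xi_t$ with noise gain $\gamma$, it also has a stabilizing controller (4), of any window, that reads at most $s$ output samples and has noise gain at most $F(\gamma)$.

**Corollary 1.** *For $p\ge2$, the smallest sufficient number is $s^\star=\min\{p\ell,m\ell+n\}$. In particular, $n$ is sufficient if and only if $p\ell=n$.*

*Proof.* By Theorem 3 with $E=0$, the number $s^\star$ is sufficient. If a smaller number were sufficient, Theorem 1 would give $F(\gamma_0)\ge c_1g^{1/(m+1)}$ for all $g\ge1$, which is impossible. ∎

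**Remark 2.** (I.) If $(p-m)\ell\le n$, which holds whenever $p\le m+1$, then $s^\star=p\ell$. In the worst case, not a single output sample of the window can be discarded.

(II.) If $(p-m)\ell\ge n$, then $s^\star=q$. In the worst case, a full-row-rank selection must consist of outputs only.

(III.) Apply Theorem 3 to $K^\circ$ on $\Sigma_g$. The matrix $W$ is independent of $g$, and $K_u'$ is bounded uniformly in $g$. By (6), $T$ is then uniformly bounded on the closed unit disc. For $m=1$, the new state therefore also keeps the gain margin bounded away from zero.

## V. Design from noisy data

Theorem 2 limits every design method that returns a controller with few output samples. We make this precise in the informativity framework of [4].

Let $m=1$. Fix an initial state and an input $u^d_{[0,N-1]}$ that is PE of order $2n+\ell$, both independent of $g$. Let $y^d$ be the response of $\Sigma_g$. The designer receives a record whose entries differ from those of $(u^d,y^d)$ by at most a known bound $\varepsilon$. A system with $n$ states is *consistent* if it has a trajectory that is entrywise within $\varepsilon$ of the record.

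**Theorem 4.** *In this setting, there are $\varepsilon_0,c_4>0$, independent of $g\ge1$, such that:*

*(i) if $\varepsilon\le\varepsilon_0$, then $K^\circ$ stabilizes every consistent system;*

*(ii) if $c_4/g\le\varepsilon\le\varepsilon_0$ and the actual errors are at most $\varepsilon/2$, then no controller (4) with fewer than $s^\star$ output samples stabilizes every consistent system.*

*Proof.* (i) Suppose not. Then there are $g_j\ge1$, $\varepsilon_j\to0$ and systems with $n$ states, not stabilized by $K^\circ$, that have trajectories $(u^{(j)},y^{(j)})$ within $2\varepsilon_j$ of the exact data of $\Sigma_{g_j}$. Let $a_j$ and $P_j$ be their denominators and numerators, jointly scaled so that $|a_j|_1=1$. By the Cayley–Hamilton theorem, $a_jy^{(j)}=P_ju^{(j)}$ for $t\ge n$.

Let the subscript $*$ mark the output channel that carries $\lambda^{\nu-\ell}\eta^0$ in $\Sigma_g$. For $t\ge n+\ell-1$,
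$$
a_j\,(\rho y^{(j)})=(\rho P_j)\,u^{(j)},\qquad a_j\,\frac{y^{(j)}_*}{g_j}=\frac{P_{j,*}}{g_j}\,u^{(j)}. \tag{13}
$$
Both left sides are bounded, by (7) and (8). Moreover, $\mathscr H_{n+\ell}(u^{(j)})$ converges to a matrix of full row rank. Hence the polynomials on the right sides are bounded. Along a subsequence,
$$
a_j\to\bar a,\qquad \rho P_j\to\bar f,\qquad P_{j,*}/g_j\to\bar P,\qquad 1/g_j\to\zeta\in[0,1].
$$

In the limit, (13) gives two linear relations satisfied by all vectors $(x^d_t,u^d_{[t,t+n+\ell-1]})$ in the data. These vectors span the whole space by Lemma 1. The relations are thus identities between transfer functions:
$$
\bar a\,\rho G=\bar f,\qquad \bar a\,\lambda^{\nu-\ell}\Big(r+\frac{\zeta}{1-2\lambda}\Big)=\bar P .
$$
By (8),
$$
\rho G=\frac1{1-2\lambda}-\beta\lambda r\sum_i\frac1{1-\mu_i\lambda}.
$$
Since $r$ has no negative zero, $\rho G$ has a pole at every zero of $a$. These zeros are simple, so the first identity shows that $a$ divides $\bar a$. Since $\deg\bar P\le n$, the second identity gives $\deg\bar a\le n-\nu+1=\deg a$. Hence $\bar a$ is a nonzero constant multiple of $a$.

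The scaled closed-loop polynomials $a_j+2\lambda\rho P_j$ therefore converge to a nonzero multiple of $a(1+2\lambda\rho G)$. By Lemma 4, this limit has no zero in the closed unit disc. So $K^\circ$ stabilizes the $j$-th system for large $j$, a contradiction.

(ii) Let $\bar u=\max_t|u^d_t|$, and reduce $\varepsilon_0$ if necessary so that $\varepsilon_0\le\bar u$. Put $\delta=\varepsilon/(4\bar u)$. For $|\kappa-1|\le\delta$, the system $(A,\kappa B,C,\kappa D)$ has the trajectory $(u^d/\kappa,y^d)$. This trajectory is within $2\delta\bar u=\varepsilon/2$ of the exact data, so all these systems are consistent. By Theorem 2, a controller with fewer than $s^\star$ samples can stabilize all of them only if $\varepsilon\le4\bar uc_2/g$. Take $c_4=5\bar uc_2$. ∎

Part (ii) uses no Lyapunov function and no relaxation of the noise model. The systems in its proof are minimal and have the correct order and lag. Hence neither a less conservative LMI nor knowledge of the complexity can remove the obstruction.

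## VI. Example

Let $m=1$ and $p=n=\ell=2$, so that $s^\star=4$. The system $\Sigma_g$ is
$$
w_t=2w_{t-1}+u_t,\qquad y^1_t=w_t+g(u_{t-1}-u_t),\qquad y^2_t=8y^1_t+gu_t .
$$
Consider the deadbeat law $u_t=-2w_{t-1}$. With the state of [1] that keeps both samples of $y^1$, it is implemented as
$$
u_t=-2y^1_{t-1}+2g(u_{t-2}-u_{t-1}). \tag{14}
$$
With the four output samples and no inputs, it is implemented as
$$
u_t=14y^1_{t-1}-16y^1_{t-2}-2y^2_{t-1}+2y^2_{t-2}, \tag{15}
$$
which is $K^\circ$. Both states have dimension four and satisfy the rank condition under persistent excitation. Both controllers give the same nominal closed loop.

Under an input gain $\kappa$, (15) gives $\chi_\kappa=1+2(\kappa-1)\lambda$. Its gain margin is $1/2$ for every $g$. In contrast, (14) gives
$$
\chi_\kappa=1+2(\kappa-1)\lambda\,(1-g+3g\lambda-2g\lambda^2).
$$
On the closed unit disc, the last factor attains its largest modulus $6g-1$ at $\lambda=-1$. The gain margin of (14) is therefore $1/(12g-2)$, which is below $0.1\%$ for $g=100$. By Theorem 2, no choice of gain, window or up to three output samples improves on this by more than a constant factor. In particular, the rate $1/g$ is attained.

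The effect also occurs without feedthrough. Delaying the input by one step gives a strictly proper system of order three, for which the state of [1] keeps three output samples. Its numerator is $\lambda P$, so (9) and the proof of Theorem 2 still apply. Three samples thus give a margin of $O(1/g)$. The four-sample controller $u=-2\lambda u-4\lambda\rho y$ gives $\chi_\kappa=1+4(\kappa-1)\lambda^2$ and has margin $1/4$.

## VII. Discussion and Conclusions

Output samples that are redundant for the rank condition can be indispensable for robustness. For multi-output systems, the worst-case number of samples needed for a bounded loss in noise gain is exactly $\min\{p\ell,m\ell+n\}$. The $n$ samples kept in [1] reach this number only when $p\ell=n$, and a longer window does not help. The dimension, the rank property and the excitation requirement of [1] can all be retained, provided that inputs may be discarded as well as outputs.

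The lower bounds are worst-case statements about LTI controllers that select samples. They do not cover dense linear compressions of the output window, such as the projection in [9]. The noise gain (5) does not penalize the outputs, which grow with $g$ in our family. For $m\ge2$, our proof uses the noise on the recorded inputs, and we do not claim that the exponents in Theorems 1 and 3 are optimal. Theorem 3 guarantees that a good gain exists for the new state, but not that a particular robust design will find it. A design with such a guarantee, and the exact number of samples for strictly proper systems, remain to be found.

## References

[1] M. Alsalti, V. G. Lopez, and M. A. Müller, "Notes on data-driven output-feedback control of linear MIMO systems," arXiv:2311.17484, 2023.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, pp. 325–329, 2005.

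[3] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, no. 3, pp. 909–924, 2020.

[4] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, no. 11, pp. 4753–4768, 2020.

[5] J. Berberich, C. W. Scherer, and F. Allgöwer, "Combining prior knowledge and data for robust controller design," *IEEE Trans. Autom. Control*, vol. 68, no. 8, pp. 4618–4633, 2023.

[6] M. Alsalti, V. G. Lopez, and M. A. Müller, "An efficient data-based off-policy Q-learning algorithm for optimal output feedback control of linear systems," in *Proc. Learning for Dynamics & Control Conf.*, 2024, pp. 312–323.

[7] A. Modares, T. Charalambous, and H. Modares, "Data-driven stochastic LQR control with probabilistic guarantees and uncertainty refinement," arXiv:2611.05533, 2026.

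[8] L. Li, A. Bisoffi, C. De Persis, and N. Monshizadeh, "Controller synthesis from noisy-input noisy-output data," arXiv:2402.02588, 2024.

[9] P. Kristović, A. Jokić, and M. Lazar, "Output-feedback controller synthesis for dissipativity and $H_2$ performance of autoregressive systems from noisy input-output data," arXiv:2604.01347, 2026.

[10] J. Lee, N. H. Jo, H. Shim, F. Dörfler, and J. Kim, "Ensuring stability of non-minimal modes in input-output data-driven representation," arXiv:2512.01238, 2025.

[11] J. C. Doyle, "Guaranteed margins for LQG regulators," *IEEE Trans. Autom. Control*, vol. 23, no. 4, pp. 756–757, 1978.

[12] J. C. Doyle and G. Stein, "Robustness with observers," *IEEE Trans. Autom. Control*, vol. 24, no. 4, pp. 607–611, 1979.

[13] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, no. 1, pp. 1–16, 1980.

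[14] E. Dobrowolski and C. Smyth, "Mahler measures of polynomials that are sums of a bounded number of monomials," *Int. J. Number Theory*, vol. 13, no. 6, pp. 1603–1610, 2017.

[15] S. Akhtari and J. D. Vaaler, "Lower bounds for Mahler measure that depend on the number of monomials," arXiv:1810.12413, 2018.

[16] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, "A theory of pseudoskeleton approximations," *Linear Algebra Appl.*, vol. 261, pp. 1–21, 1997.

[17] J. Rosenthal and R. Smarandache, "Maximum distance separable convolutional codes," *Appl. Algebra Eng. Commun. Comput.*, vol. 10, pp. 15–32, 1999.
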